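\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Linear and nonlinear minimax state estimates\\ for differential-algebraic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear Differential-Algebraic Equation (DAE) whose input lies in an ellipsoid and whose observation noise has zero mean and bounded mean energy. Minimax estimates for this model are usually sought among linear functions of the data, one coordinate of the state at a time. We determine what these two restrictions cost. Linearity costs nothing: for every Hilbert space valued linear function of the state, a linear estimate is exactly minimax among all measurable estimates. No rank, index or commutation condition is needed, and the minimax error is expressed through pairs of scalar problems. Coordinatewise estimation can increase the error by the sharp factor $(3+2\sqrt2)/4$. A bank of scalar estimates with different weights makes this loss arbitrarily small. Exact optimality of linear estimates fails when the trajectory must be tracked causally. Linear filters are then within a factor $2$ of the optimum, but we construct a two-dimensional system for which a memoryless nonlinear filter is strictly better than all of them.
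\end{abstract}

\section{Introduction}
This paper studies the best accuracy with which the state of a linear Differential-Algebraic Equation (DAE)
\begin{equation}\label{eq:dae}
\frac{d(Fx)}{dt}=C(t)x(t)+f(t),\quad Fx(t_0)=x_0,\qquad y(t)=H(t)x(t)+\eta(t)
\end{equation}
can be recovered from the observations $y(t)$, $t\in[t_0,T]$. We use the uncertainty model of \cite{Zhuk2010}, which goes back to \cite{Nak1978}. The pair $(x_0,f)$ is an unknown point of an ellipsoid. The noise $\eta$ is random with zero mean, and only a bound on the weighted trace of its correlation function is known. For this model \cite{Zhuk2010} finds the best \emph{linear} estimate of a \emph{scalar} $\langle\ell,Fx(T)\rangle$, called the $\ell$-estimate. Its error $\hat\sigma(T,\ell)$ is the value of a dual control problem, and the directions with finite error form the minimax observable subspace $\mathcal L(T)$. The vector $Fx(T)$ is then assembled from the estimates of its coordinates. We ask whether one can do better by treating the vector as a whole and allowing arbitrary nonlinear functions of $y$. In particular, is $\mathcal L(T)$ a property of the system, or only of linear estimates?

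The model lies between two classical ones, which suggest opposite answers. If the noise is deterministic and bounded in a Hilbert norm, a linear method is exactly optimal for vector targets \cite{MM1979}. It is a Tikhonov regularization with a single parameter; see \cite{FL2021} for the choice of that parameter. Results of this type motivate the linear form of the DAE observers of \cite{ZP2016}. Their lower bounds use a noise which cancels the signal, and such a noise does not have zero mean.

If the noise is Gaussian, the linear minimax estimates of \cite{KO1972} are in general not minimax. They are asymptotically minimax \cite{Pinsker1980}, and they are within a factor $1.25$ of the optimum in diagonal problems \cite{DLM1990} and for scalar targets \cite{Donoho1994}. For arbitrary observation and target matrices, the strongest results known to us are those of \cite{JN2018a,JN2018b}. The second of these papers allows an unknown noise law with covariance bounded by a matrix from a given convex set. Both treat signal sets more general than ellipsoids and prove optimality up to logarithmic factors.

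Exact optimality of linear rules under an unspecified noise law is classical when the parameter is unbounded \cite{HL1950,Radner1958}. For finite-dimensional regression on an ellipsoid it was studied in \cite{Wil2007}, which we cite from memory. As far as we know, the exact results for a bounded parameter require structure that reduces the problem to scalar ones, such as a common eigenbasis. The operators generated by \eqref{eq:dae} have no such structure.

We obtain three results. First, a linear estimate is always exactly minimax, and the minimax error is given by a formula involving only two directions (Theorem~\ref{t:main}). For a scalar target this can also be obtained by combining the hardest one-dimensional subproblem of \cite{Donoho1994} with a two-valued noise. The new part is the vector case. There the worst directions are not orthogonal, and both uncertainty bounds must hold for each trajectory of a least favourable prior, not only on average. We meet them with four trajectories and a three-valued noise. Second, we find the sharp constant in the loss of the coordinatewise estimate and show how to avoid the loss (Propositions~\ref{p:coord} and~\ref{p:bank}). Third, we show that nonlinear filters can be strictly better than linear ones in causal tracking (Theorem~\ref{t:causal}).

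Section~\ref{s:main} opens with the problem statement. Subsection~\ref{ss:lin} proves the optimality of linear estimates, Subsection~\ref{ss:vec} treats the reconstruction of $Fx(T)$ and gives an example, and Subsection~\ref{ss:causal} treats causal tracking. Section~\ref{s:concl} concludes. Three elementary computations are deferred to the Appendix.

\emph{Notation}: $E$ is the expectation; $\mathbb L_2$ is the space of square-integrable functions on $[t_0,T]$, and $\mathbb H_1$ consists of the absolutely continuous functions with derivative in $\mathbb L_2$; all Hilbert spaces are real and separable; $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the space containing the arguments, and $\|U\|$ is the operator norm; a prime marks the adjoint, and $ee'$ is the map $x\mapsto\langle e,x\rangle e$; $\mathcal R(S)$ is the range of $S$; a minimum over the empty set equals $+\infty$.

\section{Minimax estimation for DAE over all measurable estimates}\label{s:main}
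Let $F\in\mathbb R^{m\times n}$, and let $C(t)\in\mathbb R^{m\times n}$ and $H(t)\in\mathbb R^{p\times n}$ be continuous on $[t_0,T]$. Let $Q_0$, $Q(t)$, $R(t)$ be symmetric positive definite, with $Q$ and $R$ continuous. Denote by $\mathscr F$ and $\mathscr Y$ the Hilbert spaces $\mathbb R^m\times\mathbb L_2$ and $\mathbb L_2$ with the norms
\[
\|(x_0,f)\|^2=\langle Q_0x_0,x_0\rangle+\int_{t_0}^T\langle Qf,f\rangle dt,\qquad
\|y\|^2=\int_{t_0}^T\langle Ry,y\rangle dt .
\]
On $\mathscr X=\{x\in\mathbb L_2:Fx\in\mathbb H_1\}$ define $L:\mathscr X\to\mathscr F$ and $H:\mathscr X\to\mathscr Y$ by
\[
Lx=\Bigl(Fx(t_0),\ \frac{d(Fx)}{dt}-Cx\Bigr),\qquad (Hx)(t)=H(t)x(t).
\]
A trajectory $x\in\mathscr X$ and a random element $\eta$ of $\mathscr Y$ form an \emph{admissible pair} if
\begin{equation}\label{eq:adm}
\|Lx\|^2\le1,\qquad E\eta=0,\qquad E\|\eta\|^2=\int_{t_0}^T\tr\bigl(R(t)E\eta(t)\eta'(t)\bigr)dt\le1 .
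\end{equation}
These are the assumptions of \cite{Zhuk2010}. We estimate $Ax$, where the \emph{target} $A$ is a linear map from $\mathscr X$ to a Hilbert space $\mathscr Z$. The main example is the terminal target $Ax=KFx(T)$ with $K\in\mathbb R^{k\times m}$.

\begin{defn}\label{d:1}
An estimate is a Borel map $\varphi:\mathscr Y\to\mathscr Z$. Its worst-case error is
\[
\rho(\varphi)=\sup E\|Ax-\varphi(Hx+\eta)\|^2,
\]
where the supremum is over all admissible pairs. The minimax error is $\hat\rho=\inf_\varphi\rho(\varphi)$. A \emph{splitting} of $A$ is a pair of bounded linear operators $V:\mathscr F\to\mathscr Z$, $U:\mathscr Y\to\mathscr Z$ such that $A=VL+UH$ on $\mathscr X$.
\end{defn}

For a splitting we have $Ax-U(Hx+\eta)=VLx-U\eta$. Since $E\eta=0$, this gives
\begin{equation}\label{eq:upper}
\rho(U)\le\|V\|^2+\|U\|^2 .
\end{equation}
For $\alpha,\beta>0$ put
\begin{equation}\label{eq:Phi}
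\Phi(\alpha,\beta)=\sup\bigl\{\|Ax\|^2:\ \alpha^{-1}\|Lx\|^2+\beta^{-1}\|Hx\|^2\le1\bigr\}.
\end{equation}

Let us relate $\Phi$ to the $\ell$-errors. Replace the two unit bounds in \eqref{eq:adm} by $\alpha$ and $\beta$; equivalently, use the weights $Q_0/\alpha$, $Q/\alpha$, $R/\beta$. The linear estimate $\langle u,y\rangle$ of $\langle\ell,Fx(T)\rangle$ then has the worst-case error
\[
\sup_{\|Lx\|^2\le\alpha}\bigl(\langle\ell,Fx(T)\rangle-\langle u,Hx\rangle\bigr)^2+\beta\|u\|^2 .
\]
By the Riesz theorem the supremum is finite iff the functional in parentheses has the form $\langle v,Lx\rangle$, and it then equals the least possible $\alpha\|v\|^2$. Hence the best linear estimate has the error
\begin{equation}\label{eq:dual}
\hat\sigma_{\alpha,\beta}(\ell)=\min\bigl\{\alpha\|v\|^2+\beta\|u\|^2:\
\langle\ell,Fx(T)\rangle=\langle v,Lx\rangle+\langle u,Hx\rangle\ \ \forall x\in\mathscr X\bigr\}.
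\end{equation}
This is the dual control problem of \cite{Zhuk2010} in operator form, and $\hat\sigma(T,\ell)=\hat\sigma_{1,1}(\ell)$. It is feasible iff $\ell\in\mathcal L(T)$. Its unique minimizer defines the \emph{$\ell$-estimate with bounds $\alpha,\beta$}. By the Riesz theorem again, \eqref{eq:dual} equals the supremum of $\langle\ell,Fx(T)\rangle^2$ over the set in \eqref{eq:Phi}. So for the terminal target
\begin{equation}\label{eq:Phisigma}
\Phi(\alpha,\beta)=\max_{\|e\|=1}\hat\sigma_{\alpha,\beta}(K'e).
\end{equation}

\subsection{Optimality of linear estimates}\label{ss:lin}
\begin{thm}[linear estimates are minimax]\label{t:main}
For every target $A$,
\begin{equation}\label{eq:main}
\hat\rho=\min_{A=VL+UH}\bigl\{\|V\|^2+\|U\|^2\bigr\}
=\sup_{0<\alpha,\beta<1}\bigl\{\Phi(\alpha,\beta)+\Phi(1-\alpha,1-\beta)\bigr\}.
\end{equation}
If $\hat\rho<\infty$, the minimum is attained, and the operator $U$ of any minimizing splitting satisfies $\rho(U)=\hat\rho$.
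\end{thm}

\begin{rem}\label{r:1}
The proof uses only the linearity of $L$, $H$ and $A$. So the theorem holds for any three linear maps from a normed space to Hilbert spaces. For instance, it covers the estimation of the whole trajectory in $\mathbb L_2$. The lower bound uses only noises with at most three realizations.
\end{rem}

\begin{proof}
Let $\rho^*$ be the supremum in \eqref{eq:main}. For any splitting, the Cauchy inequality gives
\[
\|Ax\|^2\le(\alpha\|V\|^2+\beta\|U\|^2)(\alpha^{-1}\|Lx\|^2+\beta^{-1}\|Hx\|^2).
\]
Thus $\rho^*\le\|V\|^2+\|U\|^2$. By \eqref{eq:upper} the same bound holds for $\hat\rho$. It therefore suffices to prove the following claim:
\begin{equation}\label{eq:claim}
\text{if }c:=\min\{\hat\rho,\rho^*\}<\infty,\text{ then some splitting has }\|V\|^2+\|U\|^2\le c .
\end{equation}

In Steps 1--3 we prove \eqref{eq:claim} for arbitrary linear maps $L,H,A$ on a finite-dimensional space $\mathscr X$, assuming that $L$ and $H$ are injective. We may assume $A\ne0$. We identify $\mathscr X$ with $L\mathscr X$, so that $L=I$, and regard $H$ as an invertible map onto $H\mathscr X$. The operators $V,U$ will be defined on $L\mathscr X$, $H\mathscr X$, with values in $A\mathscr X$, and extended by zero to the orthogonal complements.

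\emph{Step 1: geometry of an optimal splitting.}
Let $U$ minimize the coercive convex function $\|A-UH\|^2+\|U\|^2$. Put $V=A-UH$, $a=\|V\|$, $b=\|U\|$. The minimized function is the maximum of
\[
\tr\bigl((A-UH)\Theta(A-UH)'\bigr)+\tr(USU')
\]
over symmetric $\Theta,S\ge0$ of unit trace. Its subdifferential is the convex hull of the gradients $2(US-V\Theta H')$ at the maximizing pairs \cite{IT1979}, and these gradients already form a compact convex set. Hence there are $\Theta,S\ge0$ of unit trace with
\begin{equation}\label{eq:kkt}
V'V\Theta=a^2\Theta,\qquad U'US=b^2S,\qquad US=V\Theta H'.
\end{equation}
Multiplying each side of the last equality by its adjoint from the left, we get
\[
b^2S^2=a^2H\Theta^2H'.
\]
Here $S\ne0$, $H\Theta\ne0$ and $(a,b)\neq(0,0)$. Therefore $a,b>0$ and $\mathcal R(S)=H\mathcal R(\Theta)$. By \eqref{eq:kkt}, $V/a$ is an isometry on $\mathcal R(\Theta)$ and $U/b$ is an isometry on $\mathcal R(S)$.

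The non-negative operators $\Theta$ and $H^{-1}S(H^{-1})'$ have the same range, and we diagonalize them simultaneously by a congruence. This gives a basis $e_i$ of $\mathcal R(\Theta)$, consisting of unit but not necessarily orthogonal vectors, such that
\[
\Theta=\sum_i\alpha_ie_ie_i',\qquad S=\sum_i\beta_ig_ig_i',\qquad h_i=\|He_i\|,\quad g_i=He_i/h_i ,
\]
where $\alpha_i,\beta_i>0$ and $\sum\alpha_i=\sum\beta_i=1$. The $g_i$ are linearly independent, so the last equality in \eqref{eq:kkt} gives $\beta_iUg_i=\alpha_ih_iVe_i$. Taking norms we find
\[
\beta_i=\alpha_is_i,\qquad s_i:=\frac abh_i ,
\]
and then $Ug_i/b=Ve_i/a$. The two isometry properties now imply
\begin{equation}\label{eq:angles}
\langle g_i,g_j\rangle=\langle e_i,e_j\rangle .
\end{equation}
Put $\lambda_i=\frac bah_i$ and $p_i=\lambda_i/(1+\lambda_i)\in(0,1)$. Then $UHe_i=\lambda_iVe_i$, so
\begin{equation}\label{eq:Ae}
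Ae_i=(1+\lambda_i)Ve_i=p_i^{-1}UHe_i .
\end{equation}

\emph{Step 2: two directions suffice.}
Since $\sum\alpha_i=\sum\alpha_is_i=1$, either some $s_i$ equals $1$, or $s_i<1<s_j$ for some $i,j$. Call the corresponding vectors $e_1,e_2$, taking the same vector twice in the first case. Then $s_1\le s_2$ and $p_1\le p_2$. From now on $\alpha_1,\alpha_2$ denote positive numbers with
\begin{equation}\label{eq:weights}
\alpha_1+\alpha_2=1,\qquad \alpha_1s_1+\alpha_2s_2=1,
\end{equation}
and $\beta_i=\alpha_is_i$. Using \eqref{eq:Ae}, $h_i^2/s_i=\lambda_i$ and $a^2\lambda_i=b^2s_i$, we obtain
\[
\Phi(\alpha_i,\beta_i)\ge\frac{\|Ae_i\|^2}{\alpha_i^{-1}+\beta_i^{-1}h_i^2}
=\alpha_ia^2(1+\lambda_i)=\alpha_ia^2+\beta_ib^2 .
\]
Summing over $i=1,2$ gives $\rho^*\ge a^2+b^2$.

\emph{Step 3: a least favourable distribution.}
Let $\gamma=\langle e_1,e_2\rangle$. The equation
\begin{equation}\label{eq:tau}
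\tau^2+2\gamma\sqrt{\alpha_2}\,\tau=\alpha_1
\end{equation}
has one positive and one negative root. Take three independent random variables: $\tau$, distributed on these roots with $E\tau=0$; a symmetric sign $\epsilon$; and $\omega$, uniform on $[0,1]$. Set $c_1=\epsilon\tau$ and $c_2=\epsilon\sqrt{\alpha_2}$, let $\chi_i$ be the indicator of $\{\omega\le p_i\}$, and define
\[
x=c_1e_1+c_2e_2,\qquad y=\sum_{i=1}^2\frac{\chi_i}{p_i}\,c_iHe_i,\qquad \eta=y-Hx .
\]

We first check that $(x,\eta)$ is admissible for each of the four values of $(\epsilon,\tau)$. By \eqref{eq:tau},
\begin{equation}\label{eq:c}
c_1^2+2\gamma c_1c_2=\alpha_1,\qquad c_2^2=\alpha_2,
\end{equation}
so $\|x\|=1$. Clearly $E(\eta\mid\epsilon,\tau)=0$. For $i\le j$ we have $\chi_i\chi_j=\chi_i$, so the covariance of $\chi_i/p_i$ and $\chi_j/p_j$ is $p_j^{-1}-1=\lambda_j^{-1}$. Also $h_ih_j/\lambda_j=s_i$. Hence \eqref{eq:angles}, \eqref{eq:c} and \eqref{eq:weights} give
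\[
E(\|\eta\|^2\mid\epsilon,\tau)
=c_1^2\frac{h_1^2}{\lambda_1}+2\gamma c_1c_2\frac{h_1h_2}{\lambda_2}+c_2^2\frac{h_2^2}{\lambda_2}
=s_1(c_1^2+2\gamma c_1c_2)+s_2c_2^2=1 .
\]
Consequently $\rho(\varphi)\ge E\|Ax-\varphi(y)\|^2$ for every estimate $\varphi$, where the expectation is now over $\epsilon$, $\tau$ and $\omega$.

Let $\mathcal G$ be the $\sigma$-algebra generated by $\omega$, $\chi_1c_1$ and $\chi_2c_2$. Then $y$ is $\mathcal G$-measurable. If $\omega\le p_1$, then $\mathcal G$ reveals both $c_1$ and $c_2$. If $p_1<\omega\le p_2$, it reveals only $\epsilon$, and $E(c_1\mid\epsilon)=\epsilon E\tau=0$. If $\omega>p_2$, it reveals neither, and $Ec_1=Ec_2=0$. In all cases $E(c_i\mid\mathcal G)=\chi_ic_i$. By \eqref{eq:Ae},
\[
E(Ax\mid\mathcal G)=\sum_{i=1}^2\chi_ic_iAe_i=Uy .
\]
The conditional expectation minimizes the mean-squared error. Since $x\in\mathcal R(\Theta)$ and $\eta\in\mathcal R(S)$, we conclude that
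\[
\rho(\varphi)\ge E\|Ax-Uy\|^2=E\|Vx\|^2+E\|U\eta\|^2=a^2+b^2 .
\]
So $\hat\rho\ge a^2+b^2$. Together with Step 2, this proves \eqref{eq:claim} in the finite-dimensional injective case.

\emph{Step 4: the general case.}
Take $\delta>0$ and a finite-dimensional subspace $\mathscr X_0\subset\mathscr X$. Choose a Euclidean norm on $\mathscr X_0$ not exceeding the norm of $\mathscr X$; for the DAE, both may be the $\mathbb L_2$-norm. Consider the problem on $\mathscr X_0$ with the target $A$ and the injective maps
\[
L_\delta x=(Lx,\delta x)\in\mathscr F\times\mathscr X_0,\qquad
H_\delta x=(Hx,\delta x)\in\mathscr Y\times\mathscr X_0 .
\]
Its function \eqref{eq:Phi} does not exceed $\Phi$. Its minimax error does not exceed $\hat\rho$. Indeed, dropping the second component of the noise turns an admissible pair of the new problem into one of the original problem, and any $\varphi$ can be applied to the first component of the data.

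By Steps 1--3 the new problem has a splitting whose squared norms sum to at most $c$. Restricting its operators to $\mathscr F$ and $\mathscr Y$, we get $V,U$ with
\[
\|V\|^2+\|U\|^2\le c,\qquad
\|Ax-VLx-UHx\|\le2\sqrt c\,\delta\|x\|\quad\forall x\in\mathscr X_0 .
\]
The set of all such pairs is therefore non-empty, and it is compact in the weak operator topology. It shrinks when $\mathscr X_0$ grows or $\delta$ decreases. So these sets have the finite intersection property, and a point common to all of them is the splitting required in \eqref{eq:claim}.
\end{proof}

\begin{cor}\label{c:1}
Let $Ax=KFx(T)$. A measurable estimate with finite worst-case error exists iff all rows of $K$ belong to $\mathcal L(T)$, and
\[
\hat\rho=\sup\bigl\{\hat\sigma_{\alpha,\beta}(K'e_1)+\hat\sigma_{1-\alpha,1-\beta}(K'e_2):\
\|e_1\|=\|e_2\|=1,\ 0<\alpha,\beta<1\bigr\}.
\]
If $K=\ell'$, then $\hat\rho=\hat\sigma(T,\ell)$, so the $\ell$-estimate is minimax among all measurable estimates.
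\end{cor}
\begin{proof}
A splitting is a choice of a feasible pair $(v,u)$ in \eqref{eq:dual} for each row $\ell'$ of $K$. Now apply \eqref{eq:main} and \eqref{eq:Phisigma}.
\end{proof}

\subsection{Reconstruction of the state vector}\label{ss:vec}
In this subsection $Ax=KFx(T)\in\mathbb R^k$ and the rows of $K$ belong to $\mathcal L(T)$. Let $U_0$ be the coordinatewise estimate proposed in \cite{Zhuk2010}: its $i$-th component is the $\ell$-estimate, with bounds $1,1$, for the $i$-th row of $K$.

\begin{prop}[loss of the coordinatewise estimate]\label{p:coord}
We have
\[
\rho(U_0)\le\frac{3+2\sqrt2}{4}\,\hat\rho ,
\]
and the constant cannot be decreased.
\end{prop}
\begin{proof}
Take a minimizing splitting and put $a=\|V\|$, $b=\|U\|$, $d=\sqrt{a^2+b^2}$. By Theorem~\ref{t:main}, $d^2=\hat\rho$. Let $\mathcal M$ be the closure of $\{(Lx,Hx):x\in\mathscr X\}$ in $\mathscr F\times\mathscr Y$. For $\ell=K'e$ the feasible set in \eqref{eq:dual} is $z+\mathcal M^\perp$, where $z=(V'e,U'e)$. For $\alpha=\beta=1$ the minimizer is therefore the orthogonal projection $z_0$ of $z$ onto $\mathcal M$. It is linear in $e$, so $z_0=(V_0'e,U_0'e)$ for a splitting $(V_0,U_0)$.

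The map $z\mapsto2z_0-z$ is a reflection. Hence $\|2z_0-z\|=\|z\|\le d$ when $\|e\|=1$. Taking components gives $2\|V_0\|\le a+d$ and $2\|U_0\|\le b+d$. By \eqref{eq:upper},
\[
4\rho(U_0)\le(a+d)^2+(b+d)^2=3d^2+2d(a+b)\le(3+2\sqrt2)d^2 .
\]
Sharpness is shown in the example below.
\end{proof}

The loss can be made arbitrarily small without increasing the number of scalar estimates. One has to use a non-orthogonal basis and give each direction its own bounds. For $0<\varepsilon<1$ let $\mathcal D_\varepsilon$ be the set of symmetric $k\times k$ matrices $\Lambda\ge\frac\varepsilon kI$ with $\tr\Lambda=1$. Any $\Lambda,M\in\mathcal D_\varepsilon$ can be written as
\begin{equation}\label{eq:diag}
\Lambda=\sum_{i=1}^k\alpha_ie_ie_i',\qquad M=\sum_{i=1}^k\beta_ie_ie_i',
\end{equation}
where $\alpha_i,\beta_i>0$ and $e_1,\dots,e_k$ is a basis of $\mathbb R^k$. Put $\Gamma(\Lambda,M)=\sum_i\hat\sigma_{\alpha_i,\beta_i}(K'e_i)$.

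\begin{prop}[bank of scalar estimates]\label{p:bank}
The function $\Gamma$ is well defined and concave, and it attains its maximum on $\mathcal D_\varepsilon\times\mathcal D_\varepsilon$. Write any maximizer in the form \eqref{eq:diag}. Define $U_\varepsilon$ by requiring that $\langle e_i,U_\varepsilon y\rangle$ be the $K'e_i$-estimate with bounds $\alpha_i,\beta_i$, for $i=1,\dots,k$. Then $\rho(U_\varepsilon)\le\hat\rho/(1-\varepsilon)$.
\end{prop}
\begin{proof}
The splittings form a closed affine subset of the Hilbert space $\mathscr F^k\times\mathscr Y^k$. On this set consider
\[
J=\tr(\Lambda VV')+\tr(MUU')=\sum_i\bigl(\alpha_i\|V'e_i\|^2+\beta_i\|U'e_i\|^2\bigr).
\]
Since the $e_i$ form a basis, the pairs $(V'e_i,U'e_i)$ range independently over the feasible sets of \eqref{eq:dual} with $\ell=K'e_i$. So $\Gamma=\min_{V,U}J$, and the unique minimizer consists of the stated scalar estimates. As a minimum of linear functions, $\Gamma$ is concave and upper semi-continuous. Hence its maximum is attained.

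The function $J$ is continuous, strictly convex and coercive in $(V,U)$, and linear in $(\Lambda,M)$ on a compact convex set. Thus it has a saddle point \cite[Ch.~VI]{ET1976}. It follows that every maximizer of $\Gamma$, together with its unique minimizer $(V_\varepsilon,U_\varepsilon)$, is a saddle point. Testing with the matrices $\frac\varepsilon kI+(1-\varepsilon)ee'$, $\|e\|=1$, we get
\[
(1-\varepsilon)\bigl(\|V_\varepsilon\|^2+\|U_\varepsilon\|^2\bigr)\le\max\Gamma .
\]
Finally $J\le\|V\|^2+\|U\|^2$, so $\max\Gamma\le\hat\rho$ by Theorem~\ref{t:main}. It remains to apply \eqref{eq:upper}.
\end{proof}

\noindent\textbf{Example.} On $[0,1]$ take $F=Q_0=R=I_2$, $C=0$, $Q=qI_2$, $H=\mathrm{diag}(h_1,h_2)$ with $h_{1,2}=\sqrt2\mp1$, and $K=I_2+H$. We let $q\to\infty$. The estimate $\bar y=\int_0^1y\,dt$ satisfies
\[
Kx(1)-\bar y=x_0+\int_0^1(I_2+tH)f\,dt-\int_0^1\eta\,dt ,
\]
so $\limsup\hat\rho\le2$. The system is decoupled. Hence the $i$-th component of $U_0y$ is $\int_0^1u_iy_i\,dt$, where $u_i$ minimizes
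\[
z_i(0)^2+\int_0^1(q^{-1}z_i^2+u_i^2)\,dt,\qquad z_i(t)=1+h_i-h_i\int_t^1u_i\,ds .
\]
This quadratic functional is uniformly strongly convex and depends continuously on $q^{-1}\ge0$. So $u_i$ converges in $\mathbb L_2$ to the constant $h_i(1+h_i)/(1+h_i^2)$, and $z_i(0)\to(1+h_i)/(1+h_i^2)$. In particular, both $z_1(0)$ and $\|u_2\|$ tend to $(1+\sqrt2)/2$. Choose $x_0=(1,0)'$, $f=0$ and $\eta=\pm(0,u_2)'/\|u_2\|$ with a symmetric random sign. Then
\[
\rho(U_0)\ge z_1(0)^2+\|u_2\|^2\to\frac{3+2\sqrt2}{2}.
\]
This proves sharpness in Proposition~\ref{p:coord}. In the limit the coordinatewise estimate has error about $2.91$, while the minimax error is $2$.

\subsection{Causal tracking}\label{ss:causal}
Now let $(Ax)(t)=K(t)Fx(t)$ with a continuous matrix $K(t)$, and let $\mathscr Z=\mathbb L_2$. Then $\rho$ is the worst-case integrated mean-squared error. Let $P_t$ be multiplication by the indicator of $[t_0,t]$. A \emph{filter} is an estimate such that $P_t\varphi(y)=P_t\varphi(P_ty)$ for all $t$ and $y$. Denote by $\hat\rho_{\rm c}$ the infimum of $\rho$ over all filters, and by $\hat\rho_{\rm c}^{\,\rm lin}$ its infimum over bounded linear filters.

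By Theorem~\ref{t:main}, linear estimates are optimal for the state at each single instant. They are also optimal for the whole trajectory if causality is not required. Neither fact carries over to filters.

\begin{thm}[nonlinear filters can be better]\label{t:causal}
1) For every DAE \eqref{eq:dae}, $\hat\rho_{\rm c}^{\,\rm lin}\le2\hat\rho_{\rm c}$.

2) There is a system with $F=I_2$ and real-analytic coefficients and weights for which $\hat\rho_{\rm c}<\hat\rho_{\rm c}^{\,\rm lin}$. The improvement is achieved by a filter whose value at time $t$ depends only on $t$ and $y(t)$.
\end{thm}

\begin{proof}
1) Let $\varphi$ be a filter with $\rho(\varphi)<\infty$. For the maps $L$, $P_tH$, $P_tA$, the estimate $y\mapsto P_t\varphi(P_ty)$ has worst-case error at most $\rho(\varphi)$. By Remark~\ref{r:1} we may apply \eqref{eq:main} to these maps. Taking $\alpha=\beta=\frac12$ gives
\begin{equation}\label{eq:nest}
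\|P_tAx\|^2\le\rho(\varphi)\bigl(\|Lx\|^2+\|P_tHx\|^2\bigr)\qquad\forall x\in\mathscr X,\ t\in[t_0,T].
\end{equation}
We use the interpolation theorem of \cite{KMT1993}. It states that if $\{N_t\}$ is a nest of orthogonal projections, and bounded Hilbert space operators $X,Y$ satisfy $\|N_tYx\|\le d\|N_tXx\|$ for all $t,x$, then $Y=WX$ for some $W$ with $\|W\|\le d$ and $N_tW=N_tWN_t$ for all $t$.

With the norm $(\|x\|^2_{\mathbb L_2}+\|Fx\|^2_{\mathbb H_1})^{1/2}$, the space $\mathscr X$ is a Hilbert space on which $L,H,A$ are bounded. In $\mathscr F\times\mathscr Y\times\mathscr Z$ take $N_t=\mathrm{diag}(I,P_t,P_t)$, $Xx=(Lx,Hx,0)$ and $Yx=(0,0,Ax)$. By \eqref{eq:nest} the theorem applies with $d^2=\rho(\varphi)$. The blocks $V=W_{31}$ and $U=W_{32}$ form a splitting, and $P_tU=P_tUP_t$. So $U$ is a linear filter, and $\rho(U)\le2\rho(\varphi)$ by \eqref{eq:upper}.

2) \emph{The system.} Let $[t_0,T]=[0,\pi]$ and $\kappa=1/400$. Put $\nu_1=(\cos t,\sin t)'$, $\nu_2=(-\sin t,\cos t)'$ and
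\[
D(t)=e^{-t/\kappa}(\nu_1\nu_1'+\kappa^2\nu_2\nu_2'),\qquad
w(t)=\frac2\pi e^{2t/\kappa}\Bigl(\frac1{1+\kappa^4}-\frac{\cos2t}{2(1-\kappa^4)}\Bigr)>0 .
\]
Write $\|x\|_w^2=\int_0^\pi w\|x(t)\|^2dt$. Clearly $0<D\le I$. We check in the Appendix that $\dot D\le0$, and that for a constant vector $\theta=r(\cos\psi,\sin\psi)'$
\begin{equation}\label{eq:ellipse}
\|D\theta\|_w^2=r^2\bigl(1-\tfrac14\cos2\psi\bigr).
\end{equation}
In particular $\int_0^\pi w\tr D^2dt=2$. Put $\varsigma=\frac12\int_0^\pi w\tr(D-D^2)\,dt>0$.

Let $\Pi$ solve $\dot\Pi=\Pi^2-wD^2$, $\Pi(\pi)=0$. This is the Riccati equation of a regulator with the positive definite state weight $wD^2$. So $\Pi$ exists on $[0,\pi]$ and $\Pi(0)>0$. Define
\[
F=Q=I,\quad C=-\Pi,\quad Q_0=\Pi(0),\quad H=I-D,\quad R=\varsigma^{-1}wI,\quad K=\sqrt w\,I .
\]
With $f=\dot x+\Pi x$ we have, pointwise in $t$,
\[
\frac d{dt}\langle\Pi x,x\rangle=\|f\|^2-\|\dot x\|^2-w\|Dx\|^2 .
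\]
After integration, the bounds in \eqref{eq:adm} become
\begin{equation}\label{eq:Lx}
\|Lx\|^2=\|Dx\|_w^2+\int_0^\pi\|\dot x\|^2dt\le1,\qquad E\|\eta\|_w^2\le\varsigma .
\end{equation}
We write the output of a filter as $\sqrt w\,\hat x$, so that its loss is $\|x-\hat x\|_w^2$.

\emph{Linear filters.} We claim that $\hat\rho_{\rm c}^{\,\rm lin}=1+\varsigma$. For the filter $\hat x=y$ we have $x-\hat x=Dx-\eta$, so its error is at most $1+\varsigma$ by \eqref{eq:Lx}.

Conversely, let $\hat x=Uy$ be a bounded linear filter. The matrix $H(t)$ is non-negative and non-decreasing. So there is a centred continuous Gaussian process $Z(t)$ with independent increments and covariance $\frac12H(t)$. Let $\theta$ be the sum of $Z(\pi)$ and an independent centred Gaussian vector with covariance $\frac12D(\pi)$, and let $\eta=Z-H\theta$. Then
\[
E\theta\theta'=\tfrac12I,\qquad E\eta(t)\theta'=0,\qquad E\eta(t)\eta'(t)=\tfrac12(D-D^2).
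\]
Thus $\eta$ is independent of $\theta$ and $E\|\eta\|_w^2=\varsigma$. Viewing $\theta$ as a constant trajectory, we also have $E\|L\theta\|^2=1$.

The error $\rho(U)$ is the sum of the worst squared bias and the worst variance. The squared bias and $\|Lx\|^2$ are both homogeneous of degree two in $x$. Hence
\[
\rho(U)\ge E\|\theta-UH\theta\|_w^2+E\|U\eta\|_w^2=E\|\theta-UZ\|_w^2 .
\]
For almost every $t$, the vector $(UZ)(t)$ is almost surely the limit of its averages over $[t-1/j,t]$ as $j\to\infty$. By causality it is therefore a function of $Z|_{[0,t]}$. Since $E(\theta\mid Z|_{[0,t]})=Z(t)$, we obtain
\[
\rho(U)\ge E\|\theta-Z\|_w^2=\tfrac12\int_0^\pi w\tr D\,dt=1+\varsigma .
\]

\emph{A better nonlinear filter.} For $s^2\le\frac43$ put
\[
g_t(s)=(s-2s^3)\sin2t-\tfrac12s^3\sin4t ,
\]
and extend $g_t$ continuously by constants outside this interval. Its Lipschitz constant is at most $7+2=9$. For $\xi\in\mathbb R^2$ write $\xi_j=\langle\nu_j(t),\xi\rangle$ and define
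\[
\mu_t(\xi)=\frac{e^{t/\kappa}}{w(t)}\Bigl[\bigl(5\kappa\xi_1-g_t(\xi_2)\bigr)\nu_1+5\kappa^{-1}\xi_2\nu_2\Bigr].
\]
The map $\mu_t$ is Lipschitz, uniformly in $t$, and $\mu_t(0)=0$. It is also monotone, that is $\langle\mu_t(\xi)-\mu_t(\tilde\xi),\xi-\tilde\xi\rangle\ge0$. Indeed, for $\Delta=\xi-\tilde\xi$ we have $5\kappa\Delta_1^2+5\kappa^{-1}\Delta_2^2\ge10|\Delta_1\Delta_2|$, which dominates the contribution of $g_t$.

For small $\varepsilon>0$ define $\hat x(t)$ by
\begin{equation}\label{eq:filter}
\hat x(t)+\varepsilon\mu_t(\hat x(t))=y(t).
\end{equation}
By the contraction principle the solution exists, is unique, and is continuous in $(t,y(t))$. The resolvent of a monotone map is non-expansive \cite{Minty1962}. So \eqref{eq:filter} defines a filter, and for any trajectory $x$ we have, pointwise in $t$,
\[
\|\hat x-x\|\le\|y-x-\varepsilon\mu_t(x)\|=\|\eta-Dx-\varepsilon\mu_t(x)\| .
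\]
Write $\mu(x)$ for the function $t\mapsto\mu_t(x(t))$, and put $B(x)=\int_0^\pi w\langle Dx,\mu(x)\rangle dt$. Since $E\eta=0$, every admissible pair satisfies
\begin{equation}\label{eq:risk}
E\|\hat x-x\|_w^2\le\varsigma+\|Dx\|_w^2+2\varepsilon B(x)+\varepsilon^2\|\mu(x)\|_w^2 .
\end{equation}

By \eqref{eq:Lx}, the set $\mathcal K=\{x:\|Lx\|\le1\}$ is closed, convex and bounded in $\mathbb H_1$, hence compact in $\mathbb L_2$. On $\mathcal K$ we have $\|Dx\|_w\le1$. Equality holds only for constant trajectories $\theta=r(\cos\psi,\sin\psi)'$ on the ellipse $r^2(1-\frac14\cos2\psi)=1$. On this ellipse $\frac45\le r^2\le\frac43$, and the Appendix shows that
\begin{equation}\label{eq:B}
B(\theta)=\pi r^2\Bigl(5\kappa-\frac{r^2}{32}\Bigr)\le\pi r^2\Bigl(\frac1{80}-\frac1{40}\Bigr)<0 .
\end{equation}
So the continuous function $\max\{1-\|Dx\|_w^2,\,-B(x)\}$ is positive on $\mathcal K$. Let $\delta>0$ be its minimum. Each $x\in\mathcal K$ satisfies $\|Dx\|_w^2\le1-\delta$ or $B(x)\le-\delta$. Moreover, $B(x)$ and $\|\mu(x)\|_w$ are bounded on $\mathcal K$. Therefore, for all sufficiently small $\varepsilon>0$, the supremum over $\mathcal K$ of the right-hand side of \eqref{eq:risk} is strictly less than $1+\varsigma=\hat\rho_{\rm c}^{\,\rm lin}$.
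\end{proof}

\section{Conclusion}\label{s:concl}
Under an ellipsoidal bound on the input and a trace bound on a zero-mean noise, linear estimates are exactly minimax for every linear DAE and every Hilbert space valued target. The subspace $\mathcal L(T)$ and the errors $\hat\sigma(T,\ell)$ are therefore limits for all estimation methods. The minimax error of a vector is determined by two directions which share the two uncertainty bounds. Estimating coordinates with common weights can lose a factor $(3+2\sqrt2)/4$, and a suitable basis with separate weights makes the loss arbitrarily small.

In causal tracking nonlinear filters can be strictly better. Our example proves only that a gap exists; we have not determined the largest ratio $\hat\rho_{\rm c}^{\,\rm lin}/\hat\rho_{\rm c}$, whose supremum lies in $(1,2]$. Also, the identity \eqref{eq:angles} depends on the noise class being given by a single trace bound, so we make no claim for a prescribed correlation function.

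\bigskip
\noindent\textbf{Appendix.}
We first show that $\dot D\le0$. Since $\dot\nu_1=\nu_2$ and $\dot\nu_2=-\nu_1$, the matrix of $-e^{t/\kappa}\dot D$ in the basis $\nu_1,\nu_2$ is
\[
\begin{bmatrix}\kappa^{-1}&-(1-\kappa^2)\\-(1-\kappa^2)&\kappa\end{bmatrix}.
\]
Its diagonal entries and its determinant $1-(1-\kappa^2)^2$ are positive.

Next we prove \eqref{eq:ellipse}. For $\theta=r(\cos\psi,\sin\psi)'$ the coordinates in the moving basis are $\theta_1=r\cos(\psi-t)$ and $\theta_2=r\sin(\psi-t)$. Hence
\[
e^{2t/\kappa}\|D(t)\theta\|^2=\theta_1^2+\kappa^4\theta_2^2
=\frac{r^2}2\bigl(1+\kappa^4+(1-\kappa^4)\cos2(\psi-t)\bigr).
\]
Multiply by $we^{-2t/\kappa}$ and integrate, using $\int_0^\pi\cos2t\cos2(\psi-t)\,dt=\frac\pi2\cos2\psi$. This gives \eqref{eq:ellipse}.

Finally we prove the equality in \eqref{eq:B}. By the definitions of $D$ and $\mu_t$,
\[
w\langle D\theta,\mu_t(\theta)\rangle=5\kappa r^2-\theta_1g_t(\theta_2).
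\]
On the ellipse $\theta_2^2\le r^2\le\frac43$, so the polynomial formula for $g_t$ applies. We have
\[
\theta_1\theta_2=\tfrac12r^2\sin2(\psi-t),\qquad
\theta_1\theta_2^3=r^4\bigl(\tfrac14\sin2(\psi-t)-\tfrac18\sin4(\psi-t)\bigr).
\]
For $i,j\in\{2,4\}$, the integral $\int_0^\pi\sin(it)\sin(j(\psi-t))\,dt$ equals $-\frac\pi2\cos j\psi$ if $i=j$, and $0$ otherwise. Therefore
\[
\int_0^\pi\theta_1g_t(\theta_2)\,dt=\frac\pi4\Bigl(r^2(r^2-1)\cos2\psi-\frac{r^4}8\cos4\psi\Bigr).
\]
On the ellipse $r^2-1=\frac14r^2\cos2\psi$, so the right-hand side equals
\[
\frac{\pi r^4}{32}\bigl(2\cos^22\psi-\cos4\psi\bigr)=\frac{\pi r^4}{32}.
\]
Thus $B(\theta)=5\pi\kappa r^2-\pi r^4/32$, as claimed.

\end{document}
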